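# Rigidity of Minty's Theorem: When a Variational-Like Inequality Is a General Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational-like inequalities, in which the difference $y-x$ is replaced by a kernel $\eta(y,x)$, and ask for which kernels the basic theorems on monotone operators survive. Let $\eta$ take values in a real Banach space of dimension at least two, and let each $\eta(\cdot,x)$ be a homeomorphism onto an open set that is star-shaped about $\eta(x,x)=0$. We show that all $\eta$-monotone sets with at most three elements have the KKM property if and only if $\eta(y,x)=\rho(x,y)M_x(g(y)-g(x))$. Here $g$ is a homeomorphism onto an open convex set, $M_x$ is an invertible operator, and $\rho$ is positive and symmetric. The problem is then a general variational inequality in the sense of Noor. On a Hilbert space of dimension at least two, let $\eta$ be skew, and uniformly strongly monotone and Lipschitz in its first variable. We show that Minty's surjectivity theorem holds for $\eta$ if and only if $\eta(y,x)=\rho(x,y)(g(y)-g(x))$ with $g$ strongly monotone and Lipschitz.

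## 1. Introduction

Let $C$ be a subset of a real Hilbert space $H$, and let $A,g:C\to H$. The general variational inequality, which goes back to Noor [1], asks for $x\in C$ such that

$$\langle Ax,\ g(y)-g(x)\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

Liou, Yao, Tseng, Lin, and Yang [2] gave a strongly convergent method for (1.1) coupled with a fixed point problem. They take $g$ strongly monotone and identify the limit by means of a maximal $g$-monotone operator. Such arguments are available because the substitution $p=g(x)$ turns $g$-monotonicity into monotonicity. The surjectivity theorem of Minty [3] and the extension theorem of Debrunner and Flor [4] then apply.

Replacing $g(y)-g(x)$ by an arbitrary kernel $\eta_x(y)=\eta(y,x)$ gives the variational-like inequality

$$\langle Ax,\ \eta_x(y)\rangle\ge0,\quad\forall y\in C; \tag{1.2}$$

see [5, 6]. A set $\Gamma$ of pairs, or an operator with graph $\Gamma$, is called *$\eta$-monotone* if

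$$\langle u,\eta_x(y)\rangle+\langle v,\eta_y(x)\rangle\le0,\quad\forall (x,u),(y,v)\in\Gamma. \tag{1.3}$$

Resolvent methods for such operators need $I+\lambda A$ to be onto. This is commonly assumed, or built into the definition of maximality [7, 8]. It is therefore natural to ask when it is a theorem, and how far beyond (1.1) monotone operator theory reaches.

Earlier work treats particular kernels. The duality mapping leads to accretive operators, for which Minty's theorem can fail outside Hilbert space; see Crandall and Liggett [9] and Reich [10]. The kernel $\exp_x^{-1}y$ leads to monotone vector fields on Hadamard manifolds [11]. Kristály et al. [12] showed that several affinity assumptions used there force the manifold to be flat. Chaipunya [13] showed that maximality and surjectivity are not equivalent in general CAT(0) spaces. For the usual kernel, Lassonde [14] characterized the monotone operators by a KKM property. We know of no earlier result that determines the admissible kernels themselves.

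In this paper we determine them under a nondegeneracy assumption that involves no differentiability, metric, or symmetry. Suppose that each $\eta_x$ is a homeomorphism onto an open star-shaped neighborhood of $0=\eta_x(x)$ in a Banach space of dimension at least two. Theorem 3.1 shows that the KKM property for three points already forces

$$\eta_x(y)=\rho(x,y)\,M_x\big(g(y)-g(x)\big),\qquad \rho(x,y)=\rho(y,x)>0\quad (x\ne y). \tag{1.4}$$

Then (1.2) is exactly (1.1) for the operator $x\mapsto M_x^*Ax$.

Theorem 3.2 treats skew kernels on a Hilbert space of dimension at least two for which the maps $\eta_x$ are uniformly strongly monotone and Lipschitz. For these, Minty's theorem holds if and only if (1.4) holds with $M_x=I$ and with $g$ strongly monotone and Lipschitz. Within this class, a strongly monotone change of variable as in [2] is thus the only way to keep Minty's theorem.

The proof reads (1.3) as an expansive infinitesimal motion of a bar framework. The duality between such motions and stresses [15], and the projective nature of statics [16], are ideas from rigidity theory. In dimension at least three we also use the classical embedding theorem for ordered geometries [17, 18]. The plane needs a separate argument.

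## 2. Preliminaries

Throughout, $E$ is a real Banach space with $\dim E\ge2$, and $X$ is a nonempty topological space. A family of maps $\eta_x:X\to E$, $x\in X$, is a *regular kernel* if $\eta_x(x)=0$ and each $\eta_x$ is a homeomorphism onto an open subset of $E$ that is star-shaped about $0$.

For example, a kernel on $X=E=H$ is regular if each $\eta_x$ is continuous and strongly monotone and vanishes at $x$. The kernel $\exp_x^{-1}y$ of a Hadamard manifold, written in any frame, is also regular.

Monotonicity of $\Gamma\subset X\times E^*$ is defined by (1.3), and maximality refers to inclusion. A point $z$ is a *barycenter* of $x_1,\dots,x_m$ if $\sum a_i\eta_z(x_i)=0$ for some $a_i\ge0$ with $\sum a_i=1$. The KKM property for $m$ points is the following.

> $(K_m)$ If $\{(x_i,u_i)\}$ is an $\eta$-monotone set with at most $m$ elements and $z$ is a barycenter of the $x_i$, then $\langle u_i,\eta_{x_i}(z)\rangle\le0$ for some $i$.

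For $\eta_x(y)=y-x$, this says that the half-spaces of the Minty variational inequality cover the convex hull of the $x_i$.

We adopt the following conventions:

(i) $v\uparrow w$ means that $v=tw\neq0$ for some $t>0$;

(ii) the *segment* $(x,y)$ consists of the points $z$ with $\eta_z(x)\uparrow-\eta_z(y)$;

(iii) a *line* is a set $\eta_x^{-1}(\mathbb Rv)$ with $v\ne0$;

(iv) $z$ is *inside* $x_1x_2x_3$ if the vectors $\eta_z(x_i)$ are pairwise independent and have a vanishing combination with positive coefficients.

By regularity, for every $x$ and every $v\ne0$ there is $y$ with $\eta_x(y)\uparrow v$. In Lemmas 2.1–2.4, $\eta$ is a regular kernel satisfying $(K_3)$.

**Lemma 2.1.** *Let $m\in\{2,3\}$, and let $z$ be a barycenter of distinct points $x_1,\dots,x_m$. Then there are $b_i\ge0$, not all zero, and $c_{ij}=c_{ji}\ge0$ such that*

$$b_i\,\eta_{x_i}(z)=\sum_{j\ne i}c_{ij}\,\eta_{x_i}(x_j),\quad i=1,\dots,m. \tag{2.1}$$

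*Proof.* By $(K_3)$, the system

$$\langle u_i,\eta_{x_i}(z)\rangle>0\quad(i\le m),\qquad \langle u_i,\eta_{x_i}(x_j)\rangle+\langle u_j,\eta_{x_j}(x_i)\rangle\le0\quad(i<j)$$

has no solution in $(E^*)^m$. By the Hahn–Banach theorem, we may regard the $u_i$ as arbitrary functionals on the finite-dimensional span of the vectors involved. Motzkin's transposition theorem gives (2.1). □

For $z\in(x,y)$ and $m=2$, all the vectors in (2.1) are nonzero, so all the coefficients are positive. Hence

$$z\in(x,y)\ \Longrightarrow\ \eta_x(z)\uparrow\eta_x(y)\ \text{ and }\ \eta_y(z)\uparrow\eta_y(x). \tag{2.2}$$

**Lemma 2.2.** *Two distinct points $x,y$ lie on exactly one line, namely $xy:=\eta_x^{-1}(\mathbb R\eta_x(y))$. Each line is homeomorphic to an open real interval in such a way that segments correspond to open subintervals with the same endpoints.*

*Proof.* Let $o\ne y$. Put

$$y_t=\eta_o^{-1}(t\eta_o(y)),\quad t\in I,\qquad q_r=\eta_y^{-1}(-r\eta_y(o)),\quad 0\le r<R,$$

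where the open interval $I\supset[0,1]$ and $R\in(0,\infty]$ are as large as possible. The points $q$ with $y\in(o,q)$ are exactly the $q_r$ with $r>0$. By (2.2), $q_r=y_{\tau(r)}$ with $\tau(r)>0$. The function $\tau$ is continuous and injective, and $\tau(0)=1$. Therefore

$$T:=\{t\in I:\ \eta_y(y_t)\uparrow-\eta_y(o)\}=\tau\big((0,R)\big)$$

is a nonempty open subset of $I\setminus\{1\}$ that does not contain $0$. It is also closed in $I\setminus\{1\}$, because $\eta_y(y_t)$ is continuous and nonzero there. Thus $T=I\cap(1,\infty)$, that is, $y\in(o,y_t)$ whenever $t>1$.

Now let $o,y,z$ be distinct, with $\eta_o(y)$ and $\eta_o(z)$ dependent. One of the three points lies in the segment between the other two. This holds by definition if the two vectors point in opposite directions, and by the preceding paragraph otherwise. By (2.2), the corresponding pairs of vectors at $y$ and at $z$ are dependent too. Consequently

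$$\eta_o^{-1}(\mathbb R\eta_o(y))=\eta_y^{-1}(\mathbb R\eta_y(o)).$$

So a line has the form $\eta_x^{-1}(\mathbb Rv)$ for each of its points $x$, which proves the first assertion.

The parametrizations of a line from two of its points differ by a homeomorphism of open intervals, which is monotone. Parametrizing from $z$, we see that $z\in(x,y)$ exactly when $z$ lies between $x$ and $y$. □

In particular, $x,y,z$ are noncollinear if and only if $\eta_x(y)$ and $\eta_x(z)$ are independent.

**Lemma 2.3.** *If $z$ is inside $x_1x_2x_3$, then $x_1,x_2,x_3$ are noncollinear and all the coefficients in (2.1) are positive.*

*Proof.* For $i\ne j$, the points $z,x_i,x_j$ are noncollinear, so $\eta_{x_i}(z)$ and $\eta_{x_i}(x_j)$ are independent. If one of the two coefficients $c_{ij}$ in the $i$th equation vanishes, then so do the other one and $b_i$. By symmetry of $c_{ij}$, all coefficients would then vanish. Hence every $c_{ij}$ is positive.

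If the $x_i$ were collinear, the same independence would give $b_i=0$ for all $i$. So they are noncollinear, and the right sides of (2.1) are nonzero. □

**Lemma 2.4.** *The following statements hold.*

(i) *Let $w,x,y$ be noncollinear. As $z$ runs through $(x,y)$, the directions of $\eta_w(z)$ are exactly those of $\alpha\eta_w(x)+\beta\eta_w(y)$ with $\alpha,\beta>0$.*

(ii) *Let $a,b,c$ be noncollinear, $x\in(a,b)$, and $y\in(x,c)$. Then $y$ is inside $abc$, and $y\in(b,z)$ for some $z\in(a,c)$.*

(iii) *For every linear subspace $P\subset E$, the set $\eta_w^{-1}(P)$ contains the line through any two of its points.*

*Proof.* (i) Let $z\in(x,y)$. Choose $p,q$ with

$$\eta_z(p)\uparrow\eta_z(x)-\eta_z(w),\qquad \eta_z(q)\uparrow-\eta_z(x)-\eta_z(w).$$

Then $z$ is inside each of $wxq$, $wpq$, and $wpy$. Apply Lemma 2.3 at the vertex $w$ of each. In the quotient $E/\mathbb R\eta_w(z)$ we obtain

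$$\eta_w(x)\uparrow-\eta_w(q)\uparrow\eta_w(p)\uparrow-\eta_w(y).$$

Since $\eta_w(x)$ and $\eta_w(y)$ are independent in $E$, it follows that $\eta_w(z)=\pm(\alpha\eta_w(x)+\beta\eta_w(y))$ with $\alpha,\beta>0$. As $z$ moves from $x$ to $y$, the vector $\eta_w(z)$ moves continuously from $\eta_w(x)$ to $\eta_w(y)$ without vanishing. So the sign is positive, and every intermediate direction occurs.

(ii) The point $y$ is not on $ab$. By (i), $-\eta_y(c)\uparrow\eta_y(x)=\alpha\eta_y(a)+\beta\eta_y(b)$ with $\alpha,\beta>0$. Hence $y$ is inside $abc$, and $-\eta_y(b)$ is a positive combination of $\eta_y(a)$ and $\eta_y(c)$. Applying (i) again gives $z$.

(iii) This is clear for lines through $w$. For three distinct points of any other line, (i) gives a linear relation among their images under $\eta_w$ with all coefficients nonzero. □

We also need three known results.

**Lemma 2.5** (see [17, 18]). *Let a set $X$ carry a family of ordered subsets, called lines, each order isomorphic to $\mathbb R$, and write $(x,y)$ for open intervals. Assume that:*

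(a) *two distinct points lie on exactly one line;*

(b) *if $a,b,c$ are noncollinear, $x\in(a,b)$, and $y\in(x,c)$, then $y\in(b,z)$ for some $z\in(a,c)$;*

(c) *any three points lie in a proper subset of $X$ that contains the line through any two of its points.*

*Then there is a bijection of $X$ onto a convex subset $D$ of a real vector space $V$ that carries each interval onto the corresponding open segment. Moreover, $D$ meets every line of $V$ in a relatively open set.*

**Lemma 2.6** (see [19]). *A bijection between the projective spaces of two real vector spaces of dimension at least three that maps projective lines onto projective lines is induced by a linear bijection.*

**Lemma 2.7** (see [4]). *Let $K\subset E^*$ be nonempty, compact, and convex, and let $B\subset E\times K$ be monotone. For every $p\in E$ there is $v\in K$ such that $B\cup\{(p,v)\}$ is monotone.*

## 3. Main Results

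**Theorem 3.1.** *Let $\eta$ be a regular kernel on $X$ with values in a real Banach space $E$, $\dim E\ge2$. The following are equivalent.*

(i) *$(K_3)$ holds.*

(ii) *$(K_m)$ holds for every $m$.*

(iii) *Every finite $\eta$-monotone set is contained in an $\eta$-monotone set with domain $X$.*

(iv) *Formula (1.4) holds with a homeomorphism $g$ of $X$ onto an open convex set $D\subset E$, bounded invertible operators $M_x$ on $E$, and a positive symmetric function $\rho$.*

*In* (iv) *one may require $g(o)=0$ and $M_o=I$ at any given point $o$.*

*Proof.* If (iv) holds and $x\ne y$, then

$$\langle u,\eta_x(y)\rangle+\langle v,\eta_y(x)\rangle=-\rho(x,y)\,\langle M_x^*u-M_y^*v,\ g(x)-g(y)\rangle. \tag{3.1}$$

Thus $(x,u)\mapsto(g(x),M_x^*u)$ identifies $\eta$-monotone sets with monotone subsets of $D\times E^*$. A finite such set lies in $D\times K$ for some polytope $K$. Extend it to a maximal monotone subset of $D\times K$. By Lemma 2.7 the extension has domain $D$, which gives (iii).

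Assume (iii). Let $\{(x_i,u_i)\}$ be finite and $\eta$-monotone, let $z$ be a barycenter with weights $a_i$, and let $(z,u)$ belong to an extension. Then

$$\sum a_i\langle u_i,\eta_{x_i}(z)\rangle\le-\Big\langle u,\sum a_i\eta_z(x_i)\Big\rangle=0.$$

This gives (ii), which contains (i).

Now assume (i). In Steps 1–4 we obtain (1.4) with a bijection $g$ onto a convex subset $D$ of a real vector space $V$, and with linear bijections $M_x:V\to E$. Step 5 supplies the continuity.

*Step 1: the case $\dim E\ge3$.* By Lemmas 2.2 and 2.4, Lemma 2.5 applies. For (c), note that any three points $a,b,c$ lie in $\eta_a^{-1}(P)$ for some two-dimensional $P$. Let $g:X\to D\subset V$ be the resulting bijection.

Fix $x$. Since $g$ preserves segments, assigning the direction of $\eta_x(y)$ to that of $g(y)-g(x)$ defines a bijection from the rays of $V$ to those of $E$. It preserves opposite rays. By Lemma 2.4(i), it maps the open sector between two independent rays onto the open sector between their images. It therefore maps projective lines onto projective lines. Lemma 2.6 gives a linear bijection $M_x$ with

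$$\eta_x(y)=r(x,y)\,M_x\big(g(y)-g(x)\big),\qquad r(x,y)\ne0\quad(y\neq x).$$

Comparing coefficients in Lemma 2.4(i) shows that $r(x,y)$ and $r(x,y')$ have the same sign when $x,y,y'$ are noncollinear. Hence $r(x,\cdot)$ has constant sign, and we may take $r>0$.

Let $x_1,x_2,x_3$ be noncollinear, and let $g(z)$ be the centroid of the $g(x_i)$. Then $z$ is inside $x_1x_2x_3$. Comparing coefficients in (2.1) gives

$$c_{ij}\,r(x_i,x_j)=c_{ik}\,r(x_i,x_k),\qquad\{i,j,k\}=\{1,2,3\}.$$

Multiply these three equations and cancel the $c_{ij}$, which are positive. With $q(x,y)=r(x,y)/r(y,x)$ and $q(x,x)=1$, we get

$$q(x_1,x_2)\,q(x_2,x_3)\,q(x_3,x_1)=1.$$

For a collinear triple, the same identity follows by multiplying the three identities formed with a point off the line. Hence $q(x,y)=m(x)/m(y)$, where $m(x)=q(x,o)$. Thus $\rho(x,y)=r(x,y)/m(x)$ is symmetric. Replacing $M_x$ by $m(x)M_x$ gives (1.4).

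*Step 2: a Ceva identity in the plane.* In Steps 2–4, let $E=\mathbb R^2$. Write $[x;z,y]=\det(\eta_x(z),\eta_x(y))$. When the vectors $\eta_z(x_i)$ are pairwise independent, put

$$\omega_z(x_i,x_j)=-\frac{[x_i;z,x_j]}{[x_j;z,x_i]},\qquad \Theta_z(x_1,x_2,x_3)=\omega_z(x_1,x_2)\,\omega_z(x_2,x_3)\,\omega_z(x_3,x_1).$$

Note that $\omega_z(x,y)\omega_z(y,x)=1$. We claim that $\Theta_z$ is identically $1$.

If $z$ is inside $x_1x_2x_3$, then (2.1) gives $c_{ij}[x_i;z,x_j]=-c_{ik}[x_i;z,x_k]$. Multiplying, we find

$$\Theta_z(x_1,x_2,x_3)=1\quad\text{whenever $z$ is inside }x_1x_2x_3. \tag{3.2}$$

Fix $z$. Call $(x_1,x_2,x_3)$ a *fan* if the vectors $\eta_z(x_i)$ have polar angles $\theta_1<\theta_2<\theta_3<\theta_1+\pi$. Given a fan, let $\eta_z(y)$ have its angle in $(\theta_1+\pi,\theta_2+\pi)$. Then $z$ is inside $x_1x_2y$ and $x_3x_1y$, and $(x_2,x_3,y)$ is a fan. By (3.2),

$$\Theta_z(x_1,x_2,x_3)=\Theta_z(x_1,x_2,y)\,\Theta_z(x_2,x_3,y)\,\Theta_z(x_3,x_1,y)=\Theta_z(x_2,x_3,y). \tag{3.3}$$

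The same $y$ can be used for any two choices of $x_1$. So the value on a fan does not depend on its first point. By reflection, it does not depend on its third point either. Moving $\theta_1$ close to $\theta_2$ before changing $x_3$, we see that the value is a function $\varphi(x_2)$ alone. Now (3.3) gives $\varphi(x_2)=\varphi(x_3)$ whenever $0<\theta_3-\theta_2<\pi$. Hence $\varphi$ is a constant $k(z)\ne0$, and

$$\Theta_z(x_1,x_2,x_3)=k(z)^{\pm1}\quad\text{whenever $z$ is not inside }x_1x_2x_3. \tag{3.4}$$

Let $x_1,\dots,x_4$ be in general position, meaning that no three are collinear. At each $x_i$ there is a relation $\sum_{j\ne i}w_{ij}\eta_{x_i}(x_j)=0$ with all $w_{ij}\ne0$. For distinct $i,j,h,l$ it gives $w_{ij}[x_i;x_l,x_j]=-w_{ih}[x_i;x_l,x_h]$. Putting $q_{ij}=w_{ji}/w_{ij}$, we obtain

$$\Theta_{x_l}(x_i,x_j,x_h)=q_{ij}\,q_{jh}\,q_{hi}. \tag{3.5}$$

Consequently,

$$\Theta_{x_4}(x_1,x_2,x_3)=\Theta_{x_3}(x_1,x_2,x_4)\,\Theta_{x_1}(x_2,x_3,x_4)\,\Theta_{x_2}(x_3,x_1,x_4).$$

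Given any noncollinear $x_1,x_2,x_3$, Lemma 2.4(ii) provides a point $x_4$ inside $x_1x_2x_3$. By Lemma 2.3, none of $x_1,x_2,x_3$ is inside the triangle of the other three points. So (3.2) and (3.4) give

$$k(x_1)^{\pm1}k(x_2)^{\pm1}k(x_3)^{\pm1}=1$$

for some choice of exponents.

Apply this to the four triples in a quadruple in general position. Any three of the four signs of $k$ have product $1$, so all four are positive. Order the four values of $|\log k|$ as $d_1\le d_2\le d_3\le d_4$. In each triple the largest is the sum of the other two. Thus $d_3=d_1+d_2=d_4=d_2+d_3$, which forces all $d_i=0$. Every point belongs to such a quadruple, so $k\equiv1$. This proves the claim.

By (3.5), we now have $q_{ij}=t_i/t_j$ for suitable $t_i\neq0$. The numbers $s_{ij}=t_iw_{ij}$ are then symmetric and nonzero. For all $u_1,\dots,u_4\in E^*$,

$$\sum_{i<j}s_{ij}\big(\langle u_i,\eta_{x_i}(x_j)\rangle+\langle u_j,\eta_{x_j}(x_i)\rangle\big)=0.$$

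Call two points with assigned covectors *tight* if equality holds in (1.3). We have proved the following.

> (Q) If five of the six pairs among four points in general position are tight, then so is the sixth.

*Step 3: tight fields.* Let $\mathcal K$ be the vector space of maps $u:X\to E^*$ for which all pairs of points are tight. Fix noncollinear $a,b,c$. We show that any pairwise tight values $u(a),u(b),u(c)$ extend uniquely to an element of $\mathcal K$. Uniqueness holds because $\eta_x(a),\eta_x(b),\eta_x(c)$ span $E$ for every $x$.

Finitely many lines never cover $X$, since they meet any other line in a finite set. Let $Y$ be the complement of $ab\cup bc\cup ca$. For $y\in Y$, define $u(y)$ by tightness with $a$ and $b$. By (Q), $y$ is also tight with $c$. For distinct $y,y'\in Y$, the line $yy'$ misses at least two of $a,b,c$, so (Q) shows that $y$ and $y'$ are tight.

For each remaining point $x$, choose $y_1,y_2\in Y$ noncollinear with $x$, and define $u(x)$ by tightness with them. By (Q), $x$ is tight with every point of $Y$ off the lines $xy_1$, $xy_2$, and $y_1y_2$.

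Thus every point of $X$ is tight with all points of $Y$ outside finitely many lines. Given $x\ne x'$, we can choose $y,y'\in Y$, each tight with both, such that $x,x',y,y'$ are in general position. By (Q), $x$ and $x'$ are tight. Hence $u\in\mathcal K$.

*Step 4: the representation in the plane.* Define linear maps $T_x:E\to\mathcal K^*$ by $(T_xv)(u)=\langle u(x),v\rangle$, and put

$$e(x,y)=T_x\eta_x(y)=-e(y,x).$$

Tight values on a noncollinear triple $a,b,c$ are freely parametrized by $\langle u(a),\eta_a(b)\rangle$, $\langle u(b),\eta_b(c)\rangle$, and $\langle u(c),\eta_c(a)\rangle$. By Step 3, the vectors $e(a,b),e(b,c),e(c,a)$ form a basis of $\mathcal K^*$ for every such triple. Identify $\mathcal K^*$ with $\mathbb R^3$. Then each $T_x$ is injective, and the planes $T_xE$ are pairwise distinct.

For $x\notin ab$, the normal line of $T_xE$ is spanned by $T_a\eta_a(x)\times T_b\eta_b(x)$. Since $a,b$ are arbitrary, this normal line is continuous on $X$. By regularity, $X$ is homeomorphic to a simply connected open subset of the plane. Hence there is a continuous unit normal $G(x)$. As $e(x,y)$ lies in $T_xE\cap T_yE$, we have

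$$e(x,y)=\rho(x,y)\,G(x)\times G(y),\qquad\rho(x,y)=\rho(y,x)\ne0\quad(x\ne y). \tag{3.6}$$

The function $\rho(x,\cdot)$ is continuous on the connected set $X\setminus\{x\}$. By symmetry, $\rho$ has one sign throughout. Replacing every $T_x$ by $-T_x$ if necessary, we take $\rho>0$.

If $z\in(x,y)$, then (2.2) and (3.6) show that $G(z)$ is a positive combination of $G(x)$ and $G(y)$. By continuity, every such direction occurs. Hence the cone $\Lambda=\{tG(x):t>0,\ x\in X\}$ is convex. It omits $0$, and it is open by invariance of domain. Choose a linear functional $\ell$ that is positive on $\Lambda$.

Rescale $G$ so that $\ell(G(x))=1$ for all $x$. Formula (3.6) persists with a new positive symmetric $\rho$. Now (1.4) holds with

$$V=\ker\ell,\qquad g(x)=G(x)-G(o),\qquad M_xv=T_x^{-1}\big(G(x)\times v\big).$$

*Step 5: continuity.* Let $E$ be arbitrary again. Translate so that $g(o)=0$, and identify $V$ with $E$ through $M_o$.

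Fix $x\in X$ and $f\in E^*\setminus\{0\}$. Changing the sign of $f$ if needed, assume $f(g(x))\ge0$. The set $\{f\circ g<0\}=\{f\circ\eta_o<0\}$ is nonempty and open. By (1.4), the linear functional $fM_x^{-1}$ is negative on its image under $\eta_x$. That image is open, so $fM_x^{-1}$ is continuous. The closed graph and open mapping theorems now show that $M_x^{-1}$ and $M_x$ are bounded.

If $t=f(g(x))$ for some $x$, then $\{f\circ g<t\}=\{fM_x^{-1}\eta_x<0\}$ is open. For any other $t$, this set is empty or equal to $X$, because $D$ is convex. Using $-f$ as well, we see that $f\circ g$ is continuous for every $f\in E^*$.

Fix $x$. The map $h=M_x^{-1}\eta_x$ is a homeomorphism of $X$ onto an open set $U$, and

$$\Phi(v):=g(h^{-1}v)-g(x)=\phi(v)\,v,\qquad\phi(v)>0,\quad v\in U\setminus\{0\}.$$

Since $\phi(v)=f(\Phi(v))/f(v)$ whenever $f(v)\ne0$, both $\phi$ and $\Phi$ are continuous on $U\setminus\{0\}$.

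Let $v_0\in U\setminus\{0\}$, and let $\varepsilon>0$ be small. Because $\Phi$ is injective, the values of $t\phi(tv_0)$ at $t=1\pm\varepsilon$ lie strictly on opposite sides of $\phi(v_0)$. The same is true of $t\phi(tv)$ for all $v$ near $v_0$. For such $v$, there is $t$ with $|t-1|<\varepsilon$ and $\Phi(tv)=\phi(v_0)v$. Thus $\Phi$ maps neighborhoods of $v_0$ onto neighborhoods of $\Phi(v_0)$.

So $g$ is continuous and open on $X\setminus\{x\}$. Since $x$ is arbitrary, (iv) follows. □

We turn to Minty's theorem. On a real Hilbert space $H$, consider kernels such that, for constants $0<\gamma\le L$ and all $x,y,y'\in H$,

$$\begin{gathered}\eta_x(y)=-\eta_y(x),\\ \langle\eta_x(y)-\eta_x(y'),\,y-y'\rangle\ge\gamma\|y-y'\|^2,\qquad\|\eta_x(y)-\eta_x(y')\|\le L\|y-y'\|.\end{gathered} \tag{3.7}$$

Each $\eta_x$ is then a homeomorphism of $H$ onto itself, so $\eta$ is regular.

**Theorem 3.2.** *Let $H$ be a real Hilbert space with $\dim H\ge2$, and let $\eta$ satisfy (3.7). The following are equivalent.*

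(i) *$R(I+A)=H$ for every maximal $\eta$-monotone operator $A$.*

(ii) *$(K_3)$ holds.*

(iii) *There are a strongly monotone Lipschitz map $g:H\to H$ and a positive symmetric function $\rho$ such that*

$$\eta_x(y)=\rho(x,y)\big(g(y)-g(x)\big),\quad x\neq y. \tag{3.8}$$

*In this case $\eta$-monotonicity coincides with $g$-monotonicity. The map $g$ is unique up to a positive factor and an additive constant, and it can be normalized so that $1\le\rho\le(L/\gamma)^4$.*

*Proof.* Assume (i). Let $\{(x_i,u_i)\}$ be finite and $\eta$-monotone, and let $z$ be a barycenter with weights $a_i$. For $\varepsilon>0$, extend $\{(x_i,\varepsilon u_i)\}$ to a maximal $\eta$-monotone operator $A$. Choose $x$ with $z-x\in Ax$. Then

$$\langle z-x,\eta_x(x_i)\rangle+\varepsilon\langle u_i,\eta_{x_i}(x)\rangle\le0\quad\text{for all }i.$$

By skewness, $\sum a_i\eta_{x_i}(z)=0$, and so

$$\sum a_i\langle z-x,\eta_x(x_i)\rangle=\sum a_i\langle z-x,\ \eta_{x_i}(z)-\eta_{x_i}(x)\rangle\ge\gamma\|z-x\|^2.$$

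With $c=L\sum a_i\|u_i\|$, it follows that

$$\varepsilon\sum a_i\langle u_i,\eta_{x_i}(z)\rangle\le\varepsilon c\|z-x\|-\gamma\|z-x\|^2\le\frac{\varepsilon^2c^2}{4\gamma}.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (ii).

Assume (ii). Theorem 3.1 gives (1.4) with $g(0)=0$ and $M_0=I$. We first remove the operators $M_x$. Let $a\ne0$ and $v\notin\mathbb Rg(a)$, and put $y_t=\eta_0^{-1}(tv)$ for $t\in\mathbb R$. Then $g(y_t)=s(t)v$, where $s(t)$ has the sign of $t$. By (3.7),

$$\|\eta_a(y_t)-tv\|=\|\eta_{y_t}(a)-\eta_{y_t}(0)\|\le L\|a\|.$$

Therefore

$$\frac{\rho(a,y_t)}{|t|}\big(s(t)v-g(a)\big)\longrightarrow\pm M_a^{-1}v\quad\text{as }t\to\pm\infty. \tag{3.9}$$

Both of the opposite vectors $\pm M_a^{-1}v$ thus lie in the closed half-plane $\mathbb Rv-[0,\infty)g(a)$. Hence $M_a^{-1}v\in\mathbb Rv$. Now (3.9) forces $|s(t)|\to\infty$ and $M_a^{-1}v\uparrow v$.

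Since $a$ and $v$ were arbitrary, the convex set $g(H)$ equals $H$, and each $M_a$ is a positive scalar $m(a)$. Skewness of $\eta$ and symmetry of $\rho$ give $m(x)=m(y)$ for all $x,y$. So $m\equiv1$, which is (3.8).

Next we bound $\rho$. Put $\kappa=L/\gamma$, and let $x\ne y$. By (3.7) and (3.8), $\langle g(y)-g(x),y-x\rangle>0$. Let $w$ be any point with

$$\langle g(w)-g(x),\,y-x\rangle=0. \tag{3.10}$$

Then $w\ne y$ and $\langle\eta_w(x),y-x\rangle=0$. Hence

$$\rho(w,y)\,\langle g(y)-g(x),y-x\rangle=\langle\eta_w(y)-\eta_w(x),\,y-x\rangle,$$

and the right side lies between $\gamma\|y-x\|^2$ and $L\|y-x\|^2$. Comparing with the choice $w=x$, we get

$$\kappa^{-1}\le\rho(w,y)/\rho(x,y)\le\kappa.$$

If $y-x$ and $y-x'$ are independent, a single $w$ satisfies (3.10) for both $x$ and $x'$, because $g$ is onto. Thus $\rho(x,y)\le\kappa^2\rho(x',y)$. Since $\rho(x,y)=\|\eta_y(x)\|/\|g(x)-g(y)\|$ is continuous in $x\neq y$, this holds for all $x,x'\ne y$.

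Changing one argument at a time gives $\sup\rho\le\kappa^4\inf\rho$. Rescale $g$ so that $\inf\rho=1$. Then $g$ is $L$-Lipschitz and $\gamma\kappa^{-4}$-strongly monotone. This proves (iii) and the normalization.

Assume (iii), and let $A$ be maximal $\eta$-monotone. The map $g$ is a bijection of $H$, so $Ag^{-1}$ is maximal monotone by (3.1). The map $g^{-1}$ is Lipschitz and strongly monotone. Hence $g^{-1}+Ag^{-1}$ is maximal monotone and strongly monotone, and therefore onto [20]. This gives (i).

Finally, let $g$ and $\tilde g$ both satisfy (iii). Then $\psi=\tilde gg^{-1}$ satisfies $\psi(p)-\psi(q)=c(p,q)(p-q)$ with $c(p,q)>0$. Summing around a nondegenerate triangle shows that $c$ takes the same value on its three sides. So $c$ is constant, which proves uniqueness. □

**Corollary 3.3.** *Let $\dim H\ge2$, and let $J:H\to H$ be odd, strongly monotone, and Lipschitz. Minty's theorem holds for $\eta_x(y)=J(y-x)$ if and only if there is a strongly monotone bounded linear operator $T$ with $J(v)\uparrow Tv$ for all $v\ne0$.*

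*Proof.* If $T$ exists, then (3.8) holds with $g=T$. Conversely, let $g$ be as in Theorem 3.2, and let $a\ne0$. The map $g(\cdot+a)$ represents the same kernel, so $g(x+a)=cg(x)+b$ for some $c>0$ and $b\in H$. If $c\ne1$, surjectivity of $g$ gives a point with $g(x+a)=g(x)$, which is impossible. Hence $g-g(0)$ is additive and continuous, and we take it as $T$. □

Whenever Minty's theorem holds for a kernel satisfying (3.7), the method of [2] also becomes available.

**Corollary 3.4.** *Let the assumptions and the equivalent conditions of Theorem 3.2 hold, with $g$ being $\mu$-strongly monotone. Let $A$ be maximal $\eta$-monotone with $\Omega=A^{-1}0\ne\emptyset$, and let $F:H\to H$ be Lipschitz with constant less than $\mu$. Let $\beta\in(0,1)$, $\lambda>0$, and $\alpha_n\in(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For every $x_0\in H$, the relations*

$$g(y_n)+\lambda Ay_n\ni\alpha_nF(x_n)+(1-\alpha_n)g(x_n),\qquad g(x_{n+1})=\beta g(x_n)+(1-\beta)g(y_n)$$

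*determine a sequence $\{x_n\}$. It converges strongly to the unique $x^*\in\Omega$ such that $\langle F(x^*)-g(x^*),\eta_{x^*}(x)\rangle\le0$ for all $x\in\Omega$.*

*Proof.* Apply [2, Corollary 3.2] to $p_n=g(x_n)$. Take $C=H$, the zero operator as the inverse strongly monotone mapping, the contraction $Fg^{-1}$, and $S=(I+\lambda Ag^{-1})^{-1}$. Then use the continuity of $g^{-1}$ and (3.8). □

**Example 3.5.** Let $e_1,e_2$ be orthonormal, let $0<\varepsilon<1/5$, and put

$$J(v)=v+\varepsilon\|v\|^{-2}\langle v,e_1\rangle^3e_1,\qquad J(0)=0.$$

The perturbation is $5\varepsilon$-Lipschitz, so Corollary 3.3 applies. In the plane of $e_1,e_2$, the map $J$ acts on slopes by $t\mapsto t(1+t^2)/(1+\varepsilon+t^2)$, which is not fractional linear. Thus Minty's theorem and $(K_3)$ fail, however small $\varepsilon$ is.

On the other hand, $J$ is odd, injective, and positively homogeneous. Its segments are therefore the usual ones, and $(K_2)$ holds. So three points cannot be reduced to two in either theorem.

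**Example 3.6.** On $\mathbb R^3$, let $\eta_x(y)=y-x+x\times y$. This kernel is skew, and each $\eta_x$ is $1$-strongly monotone. It has the form (1.4) with $g=I$, $\rho=1$, and $M_xv=v+x\times v$. Minty's theorem holds, because $x\mapsto M_x^*(x-z)=x-z+x\times z$ is affine and strongly monotone for each $z$.

However, $\eta_0(e_1)$, $\eta_0(e_2)$, and $\eta_{e_1}(e_2)$ are independent, so (3.8) fails. Thus the operators $M_x$ are needed in Theorem 3.1, and the uniform Lipschitz bound is needed in Theorem 3.2.

**Remark 3.7.** Work on variational-like inclusions often imposes the two inequalities in (3.7) only for $y'=x$. Theorem 3.1 still applies to such kernels when they are regular. We do not know whether Minty's theorem implies $(K_3)$ under those weaker assumptions.
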